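\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\ror}{r_{\mathrm{or}}}
\newcommand{\rcut}{r_{\mathrm{cut}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp limits on the gain from clustering in Gaussian graphical models with weak edges}
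\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations can be saved by clustering the variables before recovering the exact edge set of a Gaussian graphical model. We consider precision matrices on $p$ variables with eigenvalues bounded away from zero and infinity, connected components of size at most $p^{\beta+o(1)}$, and degree at most $d=p^{\gamma+o(1)}$. Non-zero partial correlations lie between $\kappa$ and a constant $\omega$ in absolute value, and $d\kappa\to0$. If every component is $c$-edge-connected for a fixed $c\ge1$, we show that the minimax sample size is asymptotic to
\[
\frac{2\log p}{\kappa^2}\,\max\left\{\left(\sqrt{1+\beta}+\sqrt{1+\gamma}\right)^2,\ \left(\omega+\frac{1-\omega}{c}\right)\left(1+\sqrt2\right)^2\right\}.
\]
The first term alone gives the threshold when the components are known. Consequently, in this regime no clustering method can reduce the minimax sample size by a factor larger than $(3+2\sqrt2)/4\approx1.457$. For bounded degree, none of the gain is attainable if the components may contain bridges. All of it is attainable if they are bridgeless and $\omega\le0.37$. The threshold is achieved in polynomial time by pruning weak cuts from an estimated graph. For $\beta<1$, the graphical lasso achieves none of the gain in the worst case, whatever its tuning parameter.
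\end{abstract}

\section{Introduction}

A Gaussian graphical model describes conditional dependence among $p$ variables by a graph. Suppose that $\bx_1,\ldots,\bx_n$ are independent draws from $N(\mathbf 0,\bSig)$, and write $\bT=\bSig^{-1}$ and $\bS=n^{-1}\sum_{a}\bx_a\bx_a^T$. The edge set $E$ consists of the pairs $\{i,j\}$, $i\ne j$, with $\theta_{ij}\neq0$. The graphical lasso (Yuan and Lin 2007) estimates $E$ by the off-diagonal support of the maximizer of
\begin{equation}\label{glasso}
\log\det\bT-\tr(\bS\bT)-\lambda\sum_{i\ne j}|\theta_{ij}|.
\end{equation}
The following result is due to Witten et al.\ (2011) and Mazumder and Hastie (2012).

\begin{theorem}\label{screen}
The graph of the maximizer of (\ref{glasso}) and the graph with edges $\{\{i,j\}:|S_{ij}|>\lambda\}$ partition the variables into the same connected components.
\end{theorem}

Tan, Witten and Shojaie (2013) recognized this partition as the output of single linkage clustering. They proposed the \emph{cluster graphical lasso} (CGL), which clusters the variables by a method of the user's choice and solves (\ref{glasso}) in each cluster with a separate tuning parameter. In their consistency theorem, the requirement $n=\Omega(d^2\log p)$ of Ravikumar et al.\ (2011) becomes $n=\Omega(\log p\vee d^2\log m)$, where $d$ is the maximum degree and $m$ is the size of the largest component. This is a comparison of two sufficient conditions, and in their example the two differ by a constant factor. It leaves open how much knowledge of the components is worth, and how much of that can be obtained when the components must be learned from the data.

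Existing theory does not settle these questions. Wang et al.\ (2010) and Misra et al.\ (2020) determine the sample complexity of edge recovery for graphs of bounded degree up to constant factors. Liu (2013), Ren et al.\ (2015) and Jankov\'a and van de Geer (2015) construct asymptotically normal edge statistics, without using block structure. For block structure, Devijver and Gallopin (2018) give minimax results for density estimation, and Bunea et al.\ (2020) give minimax rates for recovering clusters of variables in latent variable models. Neykov et al.\ (2019) find the order of the signal strength needed to test connectivity. As we will see, the whole effect of clustering on exact edge recovery lies in the leading constant, so rates cannot detect it.

Sharp constants are known in related problems. To separate $s$ signals from $N\ge s$ nulls in independent standard Gaussian noise, the critical signal size is $\sqrt{2\log N}+\sqrt{2\log s}$ (Butucea et al.\ 2018; see also Genovese et al.\ 2012). In regression, small groups of correlated predictors can move this boundary (Ji and Jin 2012, Jin et al.\ 2014). For a graph hidden among independent edge weights, knowledge of its shape can improve on thresholding (Bagaria et al.\ 2020); Hou and Liu (2026) study almost exact recovery in that model. In our problem the shape of the graph is unknown, and the edge statistics are dependent in a way that is itself determined by the graph.

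In this paper, we find the exact minimax thresholds with known and with unknown components, for well-conditioned models whose smallest non-zero partial correlation $\kappa$ satisfies $d\kappa\to0$. Knowing the components is worth a factor of at most $(3+2\sqrt2)/4$. Whether this gain survives when they are unknown depends on two quantities that play no role in the analysis of CGL: the edge connectivity of the components and the size of the \emph{largest} partial correlation.

Section~\ref{sec:lower} describes the model and states the lower bounds. Section~\ref{sec:method} presents a procedure that prunes weak cuts, and Section~\ref{sec:upper} shows that it attains the bounds. Section~\ref{sec:cgl} compares it with the graphical lasso and CGL. We close with a Discussion, and give the proofs in the Appendix.

\section{Lower bounds for edge recovery}\label{sec:lower}

\subsection{Notation and assumptions}

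Let $P_{ij}=\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$, so that $-P_{ij}$ is the partial correlation of variables $i\neq j$. A component is \emph{$c$-edge-connected} if at least $c$ edges cross every division of it into two non-empty parts. An isolated vertex qualifies for every $c$. The case $c=1$ imposes no restriction, and $c=2$ means that there are no bridges. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

We fix an integer $c\ge1$ and constants $\omega\in(0,1)$ and $M>\max\{(1-\omega)^{-1},\,1+(c-1)\omega\}$. Let $\mathcal G$ be the set of $p\times p$ precision matrices such that
\begin{enumerate}[(i)]
\item all eigenvalues lie in $[1/M,M]$;
\item $\kappa\le|P_{ij}|\le\omega$ for all $\{i,j\}\in E$;
\item every vertex has degree at most $d$;
\item every connected component has at most $m$ vertices and is $c$-edge-connected.
\end{enumerate}
No incoherence condition is imposed. The quantities $n,m,d,\kappa$ depend on $p$, and all limits are taken as $p\to\infty$.

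\begin{assumption}\label{A1}
We have $2c+1\le d\le m\le p$ and $m\ge6c$. Moreover, $\log m/\log p\to\beta$ and $\log d/\log p\to\gamma$.
\end{assumption}

\begin{assumption}\label{A2}
We have $d\kappa\to0$ and $n\kappa^2/(2\log p)\to r\in(0,\infty)$.
\end{assumption}

Thus $r$ is the sample size in units of $2\kappa^{-2}\log p$. For bounded $d$, $\kappa$ may tend to zero arbitrarily slowly, so any $p$ with $\log p=o(n)$ is covered. Define
\[
\sigma^2=\omega+\frac{1-\omega}{c},\qquad
\ror=\left(\sqrt{1+\beta}+\sqrt{1+\gamma}\right)^2,\qquad
\rcut=\sigma^2\left(1+\sqrt2\right)^2 .
\]

\subsection{Two obstructions}

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(a)]
\item If $r<\ror$, then $\inf_{\bT\in\mathcal G}\Pr(\hat E=E)\to0$ for every estimator $\hat E$, even one that is given the true connected components.
\item If $r<\rcut$, then $\inf_{\bT\in\mathcal G}\Pr(\hat E=E)\to0$ for every estimator $\hat E$ based on the data and on the number and sizes of the components. The same holds for the probability of recovering the components.
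\end{enumerate}
\end{theorem}

Part (a) reflects the competition between $p^{1+\gamma}$ edges and $p^{1+\beta}$ non-edges inside the components. Each component is small, but the estimate must be correct in all of them at once.

Part (b) reflects the competition between $p$ true cuts with $c$ edges and $p^2$ spurious ones. If $c$ variables have partial correlations of size $\omega$ with each other, the statistics for the $c$ pairs joining them to an outside variable have correlation of size $\omega$. The average of these statistics can then have variance $\sigma^2$ rather than $1/c$. Strong edges inside a component therefore make it easier for noise to imitate a cut.

\begin{remark}
The matrices used for part (a) satisfy $\|\bSig-\bI\|_\infty\to0$. Hence they satisfy the incoherence condition and the norm bounds assumed by Ravikumar et al.\ (2011) and Tan et al.\ (2013). They need not satisfy the lower bound on all within-block covariances in Lemma~1 of Tan et al.\ (2013). That condition serves to identify the components, which part (a) supplies for free.
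\end{remark}

\section{Clustering by cut pruning}\label{sec:method}

Let $u=\sqrt{2\log p/n}$. If the components were known, we would test at most $pm$ pairs, and could threshold estimated partial correlations just above $u\sqrt{1+\beta}$. Our procedure applies this same threshold to \emph{all} pairs. Doing so can admit polynomially many false edges between components. However, any one component is involved in at most $pm$ pairs, so it is unlikely to meet a false edge. The false edges therefore link the components in a forest, and each group of parallel false edges is a cut of the estimated graph. Algorithm~\ref{alg} finds these cuts and removes them.

\begin{algorithm}[htp]
\caption{Cut pruning, with parameters $t,h,\eta>0$}\label{alg}
\begin{enumerate}[1.]
\item For each $i$, let $\hat\bth_i$ minimize $\|\bth\|_1$ subject to $\|\bS\bth-\be_i\|_\infty\le3Mu$, where $\be_i$ is the $i$th coordinate vector. Set
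\[
\tilde\theta_{ij}=(\hat\bth_i)_j+(\hat\bth_j)_i-\hat\bth_i^T\bS\hat\bth_j,\qquad
\hat P_{ij}=\frac{\tilde\theta_{ij}}{(\tilde\theta_{ii}\tilde\theta_{jj})^{1/2}},\qquad T_{ij}=\frac{|\hat P_{ij}|}{u}.
\]
If a program is infeasible or some $\tilde\theta_{ii}\le0$, return the empty graph.
\item Let $H$ be the graph of pairs $i\ne j$ with $T_{ij}>t$. Let $\hat N(i)=\{k:|\hat P_{ik}|>\eta\}$.
\item For each edge $e=\{i,j\}$ of $H$:
\begin{enumerate}[(a)]
\item Let the \emph{bundle} $\mathcal B(e)$ consist of the edges of $H$ with one end in $\hat N(i)$ and the other in $\hat N(j)$.
\item Mark $e$ if deleting $\mathcal B(e)$ from $H$ disconnects $i$ from $j$, and $\mathcal B(e)$ does not contain $c$ edges whose average value of $T$ exceeds $h$.
\end{enumerate}
\item Return the unmarked edges of $H$. Their connected components are the clusters.
\end{enumerate}
\end{algorithm}

Step 1 uses known tools: the constrained $\ell_1$ estimator of Cai et al.\ (2011), followed by the bias correction of Jankov\'a and van de Geer (2015). The use of edge connectivity to define clusters goes back at least to Matula (1972). The algorithm solves $p$ linear programs and performs one graph search for each edge of $H$, so it runs in polynomial time.

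\section{Optimality of cut pruning}\label{sec:upper}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $r>\ror$, and that $t$ is a constant with $\sqrt{1+\beta}<t<\sqrt r-\sqrt{1+\gamma}$.
\begin{enumerate}[(a)]
\item If $\hat E$ consists of the edges of $H$ that lie inside true components, then $\inf_{\bT\in\mathcal G}\Pr(\hat E=E)\to1$.
\item Suppose also that $r>\rcut$. Choose constants $h$ and $\eta\in(0,1/2)$ with
\[
\sigma\sqrt2<h<\sqrt r-\sigma,\qquad (1+2\eta)(1+\beta)<t^2 .
\]
Then the output $\hat E$ of Algorithm~\ref{alg} satisfies $\inf_{\bT\in\mathcal G}\Pr(\hat E=E)\to1$.
\end{enumerate}
\end{theorem}

The algorithm does not need the number of components. To measure the gain from block structure, we compare with the case $m=p$, in which the component sizes are unrestricted. There both thresholds equal
\[
r_0=\left(\sqrt2+\sqrt{1+\gamma}\right)^2,
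\]
the value suggested by the independent Gaussian model. Theorems \ref{lower} and \ref{upper} give the following conclusions, in which a threshold is the critical value of $r$ for exact recovery uniformly over $\mathcal G$.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, the threshold is $\ror$ with known components and $r^*=\max\{\ror,\rcut\}$ with unknown components. In particular:
\begin{enumerate}[(a)]
\item $r_0/r^*\le r_0/\ror\le(3+2\sqrt2)/4$, and the last inequality is an equality when $\beta=\gamma=0$.
\item If $c=1$ and $\gamma=0$, then $r^*=r_0$ for every $\beta$.
\item If $\sigma^2\le12-8\sqrt2$, then $r^*=\ror$ for all $\beta$ and $\gamma$. This holds whenever $c\ge2$ and $\omega\le23-16\sqrt2\approx0.373$.
\end{enumerate}
\end{corollary}

\begin{remark}
Remark 3 of Tan et al.\ (2013) considers $d^a$ components of size $d^b$, with $a<b$. The two sufficient sample sizes compared there have ratio $(a+b)/b$. In this example $\beta=b/(a+b)>1/2$ and $\gamma=1/(a+b)$. Under Assumption~\ref{A2}, the true minimax ratio $r_0/\ror$ is therefore always below $1.18$. For $a=1$ and $b=2$ it is about $1.10$, compared with $(a+b)/b=1.5$.
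\end{remark}

\begin{remark}
The condition $d\kappa\to0$ is only slightly stronger than what the consistency theorem for CGL already implies. Let $\mathbf\Gamma$ be the submatrix of $\bSig\otimes\bSig$ indexed by the ordered pairs in the support of $\bT$. That theorem assumes that $\|\bSig\|_\infty$ and $\|\mathbf\Gamma^{-1}\|_\infty$ are bounded. If $\bth_i$ is the $i$th column of $\bT$, then $\be_i\bth_i^T$ is supported on these pairs, and $\bSig\be_i\bth_i^T\bSig=\bSig\be_i\be_i^T$. Since $\mathbf\Gamma$ is symmetric, $\|\bth_i\|_1\le\|\mathbf\Gamma^{-1}\|_\infty\|\bSig\|_\infty$. Also $\theta_{jj}\ge1/\|\bSig\|_\infty$ for every $j$. So the maximum degree times the smallest non-zero absolute partial correlation is $O(1)$.
\end{remark}

\section{Comparison with the graphical lasso and CGL}\label{sec:cgl}

We now show that the graphical lasso cannot exploit block structure in the worst case, and that CGL can fall short of $r^*$. Let $\mathbf R$ be either $\bS$ or its rescaling to unit diagonal, and apply both methods to $\mathbf R$.

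\begin{theorem}\label{methods}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\beta<1$. In each of the following cases there is a sequence $\bT\in\mathcal G$ with $\|\bT-\bI\|_\infty\to0$ for which the conclusion holds with probability tending to one.
\begin{enumerate}[(a)]
\item If $r<r_0$, then there is no $\lambda$ for which the graphical lasso has edge set $E$.
\item If $c\le2$ and $r<(\sqrt2+\sqrt{(1+\beta)/2})^2$, then single, average and complete linkage on the similarities $|R_{ij}|$, stopped at the true number of clusters, all fail to return the components. The resulting CGL estimates miss an edge for every choice of the penalty parameters.
\end{enumerate}
\end{theorem}

For $c=2$, $\gamma=0$ and $\omega\le23-16\sqrt2$, the bound in part (b) exceeds $r^*$ for every $\beta<1$. Table~\ref{tab} collects the values for small components.

\begin{table}[htp]
\centering
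\begin{tabular}{lcc}
\hline
 & bridges allowed & bridgeless, $\omega\le0.37$\\
\hline
Best method, components known & $4$ & $4$\\
Best method, components unknown & $3+2\sqrt2$ & $4$\\
CGL as in Theorem~\ref{methods}(b) & $\ge3+2\sqrt2$ & $\ge4.5$\\
Graphical lasso, any $\lambda$ & $\ge3+2\sqrt2$ & $\ge3+2\sqrt2$\\
\hline
\end{tabular}
\caption{Worst-case sample size for exact recovery, in units of $2\kappa^{-2}\log p$, under Assumptions \ref{A1} and \ref{A2} with $\beta=\gamma=0$. Here $3+2\sqrt2\approx5.83$.}\label{tab}
\end{table}

\section{Discussion}

For well-conditioned models with $d\kappa\to0$, we have determined how far clustering can reduce the minimax sample size for exact edge recovery. The saving that motivates CGL exists, but it is at most $31.4\%$. For graphs of bounded degree, small components alone do not deliver it: the components must also be held together by more than single edges.

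Our results are asymptotic, and we have not studied finite-sample performance. They concern the worst case over $\mathcal G$, so larger gains are possible for particular matrices, and may be possible under losses that tolerate some errors. We leave open the constants when $d\kappa$ does not tend to zero, and the extent to which a procedure can adapt to unknown $\beta$, $c$ and $\omega$.

\section*{Appendix}

Assumptions \ref{A1} and \ref{A2} are in force throughout. They give $\kappa/u\to\sqrt r$ and $du\to0$. We write ``whp'' for ``with probability tending to one''. All such statements, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform over the matrices under consideration.

\subsection*{Preliminary lemmas}

For centered jointly Gaussian variables with covariance matrix $\bC$, we repeatedly use
\begin{equation}\label{wick}
\operatorname{Cov}(w_iw_j,w_kw_l)=C_{ik}C_{jl}+C_{il}C_{jk}.
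\end{equation}

\begin{lem}\label{tail}
Fix $x,v>0$. Let $\bar W$ be the average of $n$ independent copies of $W$, a quadratic form in a centered Gaussian vector minus its mean. If $\operatorname{Var}W\le v+o(1)$, then
\[
\Pr\{|\bar W|\ge(x-o(1))u\}\le p^{-x^2/v+o(1)}.
\]
\end{lem}

\begin{proof}
Write $W=\sum_ka_k(g_k^2-1)$ with independent standard normal $g_k$, and let $v'=\operatorname{Var}W=2\sum_ka_k^2$. For $|z|\sqrt{2v'}<1$,
\[
\log\mathbb E e^{zW}\le\sum_k\frac{a_k^2z^2}{1-2|a_kz|}\le\frac{v'z^2}{2(1-|z|\sqrt{2v'})}.
\]
Apply Chernoff's bound with $z=\pm xu/v\to0$, and use $nu^2=2\log p$.
\end{proof}

By (\ref{wick}) and a union bound, Lemma~\ref{tail} has the following consequence. For any $O(p^2)$ pairs of jointly Gaussian variables with variances at most a constant $V$, whp all empirical covariances are within $3Vu$ of their means.

\begin{lem}\label{extreme}
Let $\mathbf w\sim N(\mathbf 0,\bC)$ have dimension at most $p$, with $\|\bC-\bI\|_\infty\to0$. Write $\mathbf w=\bC^{1/2}\mathbf g$. Let $\hat\bC$ and $\hat{\mathbf G}$ be the empirical covariance matrices of $n$ copies of $\mathbf w$ and $\mathbf g$, and set $\mathbf Y=(\hat\bC-\bC)/u$ and $\mathbf Y^0=(\hat{\mathbf G}-\bI)/u$.
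\begin{enumerate}[(a)]
\item Whp, $\max_{i,j}|Y^0_{ij}|\le3$ and $\max_{i,j}|Y_{ij}-Y^0_{ij}|=o(1)$.
\item Let $A,B$ be disjoint index sets, and let $Q\subseteq A\times B$ be non-random with $|Q|=p^{a+o(1)}$, $a>0$. Then $\max_{e\in Q}Y_e\to\sqrt a$ and $\min_{e\in Q}Y_e\to-\sqrt a$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim in (a) follows from Lemma~\ref{tail}. The binomial series gives $\|\bC^{1/2}-\bI\|_\infty\to0$, and $\mathbf Y=\bC^{1/2}\mathbf Y^0\bC^{1/2}$, which gives the second.

For (b), it suffices to treat $\mathbf Y^0$. Changing the signs of $g_i$, $i\in A$, exchanges the maximum and the negative of the minimum. The upper bound on the maximum follows from Lemma~\ref{tail}. For the lower bound, let $\mathbf G_i\in\mathbb R^n$ collect the copies of $g_i$. Then
\begin{equation}\label{condnormal}
Y^0_{ij}=\frac{\xi_{ij}}{\sqrt{2\log p}}\cdot\frac{\|\mathbf G_j\|_2}{\sqrt n},\qquad \xi_{ij}=\frac{\mathbf G_i^T\mathbf G_j}{\|\mathbf G_j\|_2}.
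\end{equation}
Condition on $\mathbf G_j$, $j\in B$. Whp these vectors have norms $(1+o(1))\sqrt n$ and pairwise cosines at most $4u$. The $\xi_e$, $e\in Q$, are then jointly Gaussian and standard, with correlations at most $4u$. By Slepian's (1962) inequality, increasing the correlations makes the maximum stochastically smaller. So $\max_Q\xi_e$ stochastically dominates $\sqrt{4u}\,\zeta_0+\sqrt{1-4u}\max_Q\zeta_e$, where the $\zeta$'s are independent standard normal variables. This quantity is $(1+o_P(1))\sqrt{2a\log p}$.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

Both parts follow from one exchange argument. Let $A,B$ be disjoint index sets with $|A\cup B|\le p$, and let $\bv_i\in\mathbb R^p$, $i\in A\cup B$, have bounded Euclidean norms. For $e=(i,j)\in A\times B$, put $\bDel_e=\bv_i\bv_j^T+\bv_j\bv_i^T$. Let $\mathcal F$ be a non-empty family of $s$-element subsets of $A\times B$, and define
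\[
\bT_F=\bT_0+\mu\sum_{e\in F}\bDel_e,\qquad F\in\mathcal F.
\]

\begin{lem}\label{swap}
Let $\mu/u\to\rho>0$ and $s=p^{a+o(1)}$ with $a>0$. Suppose that for some $b>0$ the following hold uniformly in $F\in\mathcal F$.
\begin{enumerate}[(i)]
\item The eigenvalues of $\bT_F$ lie in $[1/M,M]$. Under $\bT_F$, the covariance matrix $\bC$ of $\mathbf w=(\bv_i^T\bx)_{i\in A\cup B}$ satisfies $\|\bC-\bI\|_\infty\to0$.
\item There is a set $U_F\subseteq(A\times B)\setminus F$ of size $p^{b+o(1)}$ such that $(F\setminus\{e\})\cup\{f\}\in\mathcal F$ for all $e\in F$ and $f\in U_F$.
\end{enumerate}
If $\rho<\sqrt a+\sqrt b$, then for every estimator of $F$, the probability of success averaged over $\mathcal F$ tends to zero.
\end{lem}

\begin{proof}
Let $F$ be the true set and $\bSig=\bT_F^{-1}$, and let $\ell(\bT)=\frac n2\{\log\det\bT-\tr(\bS\bT)\}$. For $e\in F$ and $f\in U_F$, the matrix $\bDel=\mu(\bDel_f-\bDel_e)$ has rank at most four and spectral norm $O(\mu)$. Hence
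\[
\ell(\bT_F+\bDel)-\ell(\bT_F)=\frac n2\left[-\tr\{(\bS-\bSig)\bDel\}-\frac12\tr\{(\bSig\bDel)^2\}+O(\mu^3)\right].
\]
With $\mathbf Y$ as in Lemma~\ref{extreme}, the first trace equals $2\mu u(Y_f-Y_e)$. Also,
\[
\tr(\bSig\bDel_{(i,j)}\bSig\bDel_{(k,l)})=2(C_{ik}C_{jl}+C_{il}C_{jk}),
\]
which is $2+o(1)$ for equal pairs and $o(1)$ for distinct pairs. The second trace is thus $(4+o(1))\mu^2$, and
\[
\ell(\bT_F+\bDel)-\ell(\bT_F)=n\mu u\,\{Y_e-Y_f-\rho+o(1)\}.
\]
By Lemma~\ref{extreme}, $\max_FY_e-\min_{U_F}Y_f\to\sqrt a+\sqrt b>\rho$ in probability. So whp another member of $\mathcal F$ has strictly larger likelihood than $F$. The maximum likelihood estimator over $\mathcal F$ therefore fails whp, and no estimator has a larger average probability of success.
\end{proof}

\begin{proof}[Proof of part (a)]
Form $K=\lfloor p/m\rfloor$ blocks of $m$ consecutive variables, and leave the remaining variables isolated. Note that $Km\ge p/2$. Within a block, join two vertices if their positions differ by at most $c$. This graph has degree at most $2c$. Each block is $c$-edge-connected, because its first $c+1$ vertices form a clique and every later vertex has $c$ earlier neighbors. Let $\bT_0$ have unit diagonal and the value $\kappa$ on these edges.

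Put $q=\lfloor m/3\rfloor$. Let $A$ contain the first $q$ vertices of each block, and $B$ the last $q$. Since $q\ge2c$, no edge of $\bT_0$ joins $A$ to $B$. Call a pair in $A\times B$ a \emph{candidate} if its ends lie in the same block. There are $Kq^2$ candidates. Set
\[
d'=\min\{d-2c,q\},\qquad s=\lfloor Kqd'/6\rfloor.
\]
By Assumption~\ref{A1}, $d'$ is of the same order as $d$, so $s=p^{1+\gamma+o(1)}$. Let $\mathcal F$ consist of all sets of $s$ candidates that have maximum degree at most $d'$. It is non-empty, since the complete bipartite graph with $q$ vertices on each side has a $d'$-regular spanning subgraph. Take $\bv_i=\be_i$ and $\mu=\kappa$.

We have $\|\bT_F-\bI\|_\infty\le d\kappa\to0$. Hence $\bT_F\in\mathcal G$ for large $p$, and condition (i) holds. Let $U_F$ consist of the candidates outside $F$ both of whose ends have degree less than $d'$ in $F$. At most $2s/d'$ vertices have degree $d'$, so
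\[
Kq^2\ge|U_F|\ge Kq^2-s-2sq/d'\ge Kq^2/2.
\]
Thus (ii) holds with $b=1+\beta$. Lemma~\ref{swap} applies with $\rho=\sqrt r$ whenever $r<\ror$. All the $\bT_F$ have the same components, so revealing the components gives no information about $F$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $J=\lfloor p/(2c+2)\rfloor$. Form $2J$ disjoint cliques with $c+1$ vertices each, and leave the remaining variables isolated. Let $A$ index $J$ of the cliques, and let $B$ index the others. In each clique $j\in B$, call $c$ of the vertices its \emph{core}. Let $\bT_0$ have unit diagonal, the value $\omega$ on edges within a core, and the value $\kappa$ on all other clique edges.

For $i\in A$, let $\bv_i$ be the coordinate vector of one vertex of clique $i$. For $j\in B$, let $\bv_j$ be $\sigma$ times the indicator vector of the core. Put $\mu=\kappa/\sigma$, so that adding $\mu\bDel_{(i,j)}$ joins the two cliques by $c$ edges of weight $\kappa$. Let $\mathcal F$ consist of all matchings of size $\lfloor J/2\rfloor$ between $A$ and $B$, and let $U_F$ consist of the pairs of unmatched indices. Then $a=1$, and (ii) holds with $b=2$.

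Every component of $\bT_F$ is $c$-edge-connected, with at most $2c+2$ vertices and degree at most $2c$. Setting $\kappa=0$ in $\bT_F$ gives a matrix with eigenvalues in $\{1-\omega,\,1,\,1+(c-1)\omega\}\subset(1/M,M)$. Under this matrix the variables $\bv_i^T\bx$ are independent and have unit variance, since for $j\in B$
\[
\operatorname{Var}(\bv_j^T\bx)=\frac{\sigma^2c}{1+(c-1)\omega}=1.
\]
The matrix $\bT_F$ differs from it by $O(\kappa)$ on diagonal blocks of bounded size. Hence $\bT_F\in\mathcal G$ for large $p$, and (i) holds. Lemma~\ref{swap} applies with $\rho=\sqrt r/\sigma$ whenever $r<\rcut$. The number and sizes of the components do not depend on $F$, whereas either the partition or the edge set determines $F$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

Let $y_i=\bth_i^T\bx/\sqrt{\theta_{ii}}$, where $\bth_i$ is the $i$th column of $\bT$. Then $\mathbf y\sim N(\mathbf 0,\mathbf P)$. Let $uZ_{ij}$ be the sample average of $y_iy_j-P_{ij}$. The next expansion is of the kind established by Ren et al.\ (2015) and Jankov\'a and van de Geer (2015). We prove the form that we need.

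\begin{lem}\label{expansion}
Whp, $\max_{i,j}|Z_{ij}|\le3$ and, for all $i$ and $j$,
\[
\hat P_{ij}=(1+O(u))P_{ij}-uZ_{ij}+o(u).
\]
\end{lem}

\begin{proof}
Let $\tau=3Mu$. By the consequence of Lemma~\ref{tail} noted above, whp all entries of $\bS-\bSig$ and $\bS\bT-\bI$ are at most $\tau$ in absolute value, and $\max|Z_{ij}|\le3$. On this event $\bth_i$ is feasible in Step 1 of the algorithm. Put $\bde_i=\hat\bth_i-\bth_i$, so that $\|\bS\bde_i\|_\infty\le2\tau$.

Since $\|\hat\bth_i\|_1\le\|\bth_i\|_1$, at least half of the $\ell_1$ norm of $\bde_i$ lies on the support of $\bth_i$. Thus $\|\bde_i\|_1\le2\sqrt{d+1}\,\|\bde_i\|_2$, and
\[
2\tau\|\bde_i\|_1\ge\bde_i^T\bS\bde_i\ge\left\{\frac1{4M(d+1)}-\tau\right\}\|\bde_i\|_1^2.
\]
As $d\tau\to0$, we get $\|\bde_i\|_1=O(du)$. Now
\[
\tilde\theta_{ij}=2\theta_{ij}-\bth_i^T\bS\bth_j-\bde_i^T(\bS\bth_j-\be_j)-\bde_j^T(\bS\bth_i-\be_i)-\bde_i^T\bS\bde_j,
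\]
which equals $\sqrt{\theta_{ii}\theta_{jj}}\,(P_{ij}-uZ_{ij})+O(du^2)$. In particular $\tilde\theta_{ii}=\theta_{ii}(1+O(u))$, and the result follows.
\end{proof}

Call a pair $e$ of distinct vertices \emph{weak} if $|P_e|\le\sqrt u$. Non-edges are weak. Write $\varepsilon_e$ for the sign of $P_e$. On the event of Lemma~\ref{expansion},
\begin{equation}\label{Tbounds}
T_e=|Z_e|+o(1)\ \text{ for } e\notin E,\qquad
T_e\ge\sqrt r-\varepsilon_eZ_e-o(1)\ \text{ for } e\in E,
\end{equation}
and $T_e\to\infty$ uniformly over the pairs that are not weak.

\begin{lem}\label{variance}
For any $c$ distinct weak pairs, any choice of signs, and fixed $x>0$, the probability that the signed average of their $Z$ values exceeds $x-o(1)$ is at most $p^{-x^2/\sigma^2+o(1)}$.
\end{lem}

\begin{proof}
By (\ref{wick}), $\operatorname{Var}(y_iy_j)=1+o(1)$ for a weak pair. We claim that distinct weak pairs $\{i,j\}$ and $\{k,l\}$ satisfy
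\[
|P_{ik}P_{jl}+P_{il}P_{jk}|\le\omega+o(1).
\]
If the pairs share a vertex, say $i=k$, the left side is at most $\omega+u$. If they are disjoint and $P_{ik}P_{jl}P_{il}P_{jk}\le0$, it is at most $\omega^2$.

In the remaining case, we may change the signs of the variables so that all four entries are positive. Since $\operatorname{Var}(y_i+y_j-y_k-y_l)\ge0$, these four entries have sum at most $2+2\sqrt u$. The claim follows because $zz'\le\omega(z+z')/2$ for $z,z'\in[0,\omega]$.

A signed average of the $c$ products therefore has variance at most $\{c+c(c-1)\omega\}/c^2+o(1)=\sigma^2+o(1)$. Now apply Lemma~\ref{tail}.
\end{proof}

\begin{proof}[Proof of the theorem]
We use (\ref{Tbounds}) to translate each failure into an event about the $Z_e$. Every union bound below is over a non-random collection.

\emph{Step 1: $H$ is correct inside the components.} There are at most $pd$ edges. By Lemma~\ref{tail}, the probability that some edge is missing from $H$ is at most $pd\cdot p^{-(\sqrt r-t)^2+o(1)}+o(1)$. There are at most $pm$ non-edges inside components, and the probability that one of them is in $H$ is at most $pm\cdot p^{-t^2+o(1)}+o(1)$. Both bounds tend to zero. This proves part (a).

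For part (b), call an edge of $H$ a \emph{link} if it joins two different true components. We must show that whp all links are marked and no true edge is marked. Put $N(i)=\{k:|P_{ik}|\ge\eta/2\}$. This set lies in the component of $i$, and $k\in N(i)$ if and only if $i\in N(k)$. The spectral norm of $\mathbf P$ is at most $M^2$, so $|N(i)|\le4M^4/\eta^2=O(1)$. By Lemma~\ref{expansion}, whp
\begin{equation}\label{sandwich}
\{k:|P_{ik}|\ge2\eta\}\subseteq\hat N(i)\subseteq N(i)\qquad\text{for all }i.
\end{equation}

\emph{Step 2: the links form a forest on the components.} Let $H^*$ be the simple graph whose vertices are the true components, two of them being adjacent if a link joins them. Fix $L$, and consider $L$ pairs of variables that join $L$ different pairs of distinct components. By (\ref{wick}), the corresponding products $y_iy_j$ are uncorrelated and have unit variance. If all $L$ pairs are links, then some signed sum of their $Z$ values exceeds $L(t-o(1))$. By Lemma~\ref{tail}, this event has probability at most $p^{-Lt^2+o(1)}$.

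There are at most $(pm)^L$ choices of pairs that would form a cycle of length $L$ in $H^*$: for each component on the cycle, choose the vertex at which the cycle enters and then the vertex at which it leaves. Similarly, there are at most $p^2(pm)^{L-1}\le p(pm)^L$ choices for a path with $L$ edges. Fix $L_0$ with $L_0(t^2-1-\beta)>1$. Whp $H^*$ has no cycle of length at most $L_0$ and no path with $L_0$ edges. Hence it is a forest.

\emph{Step 3: parallel links belong to one bundle.} Consider distinct pairs $\{i,j\}$ and $\{k,l\}$, with $i,k$ in one component and $j,l$ in another. There are at most $(pm)^2$ choices. If $|P_{ik}P_{jl}|<2\eta$, then $y_iy_j\pm y_ky_l$ has variance at most $2+4\eta$. So the probability that two such pairs are both links is at most
\[
(pm)^2\,p^{-2t^2/(1+2\eta)+o(1)}+o(1)\to0.
\]
Thus whp any two links between the same two components have $|P_{ik}|\ge2\eta$ and $|P_{jl}|\ge2\eta$. By (\ref{sandwich}), the bundle of a link $e$ is then exactly the set of links between the two components that $e$ joins. By Step 2, deleting this bundle disconnects the ends of $e$.

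\emph{Step 4: every link is marked.} Any $c$ edges in the bundle of a link $\{i,j\}$ form a $c$-element subset of $N(i)\times N(j)$. As $i$ and $j$ range over vertices in different components, there are $O(p^2)$ such subsets, and all consist of non-edges. By (\ref{Tbounds}) and Lemma~\ref{variance}, the probability that the average of $T$ over one of them exceeds $h$ is at most $p^{2-h^2/\sigma^2+o(1)}+o(1)\to0$. Together with Step 3, this shows that whp every link is marked.

\emph{Step 5: no true edge is marked.} Fix a spanning tree in each true component. Call $(i,j)$ \emph{relevant} if some tree edge has one end in $N(i)$ and the other in $N(j)$. There are fewer than $p$ tree edges, so there are $O(p)$ relevant pairs. Let $\mathcal D$ be the collection of all sets of $c$ true edges that run between $N(i)$ and $N(j)$ for some relevant $(i,j)$. Then $|\mathcal D|=O(p)$.

If a member of $\mathcal D$ contains an edge that is not weak, its average value of $T$ tends to infinity. By (\ref{Tbounds}) and Lemma~\ref{variance}, the probability that some other member has average at most $h$ is at most
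\[
p^{1-(\sqrt r-h)^2/\sigma^2+o(1)}+o(1)\to0.
\]
So whp every member of $\mathcal D$ has average greater than $h$.

Now let $e=\{i,j\}\in E$, and suppose that deleting $\mathcal B(e)$ disconnects $i$ from $j$ in $H$. Since $E\subseteq H$, the bundle contains all true edges across some division of the component of $i$ into two non-empty parts. These include a tree edge, so $(i,j)$ is relevant by (\ref{sandwich}). There are at least $c$ of them, so $\mathcal B(e)$ contains a member of $\mathcal D$. Hence $e$ is not marked.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}

The thresholds are given by Theorems \ref{lower} and \ref{upper}. The ratio $(\sqrt2+y)/(x+y)$ is non-increasing in both $x\in[1,\sqrt2]$ and $y\ge1$, which gives (a). If $c=1$ then $\sigma=1$, which gives (b). Part (c) follows from $\ror\ge4$ and $4/(1+\sqrt2)^2=12-8\sqrt2$, together with $\sigma^2\le(1+\omega)/2$ for $c\ge2$. \qed

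\subsection*{Proof of Theorem \ref{methods}}

In both parts we place a graph of degree at most $d$ on the first $\lfloor p/2\rfloor$ variables and leave the others isolated. This is possible because $m=o(p)$. Let $\bT$ have unit diagonal and the value $\kappa$ on every edge. The Neumann series gives $\|\bSig-\bI\|_\infty\to0$ and $\Sigma_{ij}=-\theta_{ij}+O(d\kappa^2)$ for $i\ne j$. Apply Lemma~\ref{extreme}(a) with $\mathbf w=\bx$. Whp $R_{ii}=1+o(1)$ for all $i$, and
\begin{equation}\label{Rexp}
R_e/u=-\sqrt r\,1_{(e\in E)}+Y^0_e+o(1)\qquad\text{for all pairs }e.
\end{equation}
Split the isolated variables into two halves and apply Lemma~\ref{extreme}(b). This shows that whp
\begin{equation}\label{spurious}
|R_{kl}|\ge(\sqrt2-o(1))u\qquad\text{for two isolated variables }k\ne l.
\end{equation}

\begin{proof}[Proof of part (a)]
Use the graph of any $\bT_F$ from the proof of Theorem~\ref{lower}(a), built on $\lfloor p/2\rfloor$ variables. Suppose that for some $\lambda$ the graphical lasso solution $\hat\bT$ has edge set $E$. By Theorem~\ref{screen}, (\ref{Rexp}) and (\ref{spurious}),
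\[
(\sqrt2-o(1))u\le\lambda\le\max_{i\ne j}|R_{ij}|=O(u).
\]
Let $\mathbf W=\hat\bT^{-1}$. The optimality conditions for (\ref{glasso}) state that $W_{ii}=R_{ii}$, that $|W_{ij}-R_{ij}|\le\lambda$, and that $W_{ij}=R_{ij}+\lambda\operatorname{sign}(\hat\Theta_{ij})$ on edges. In particular, the off-diagonal entries of $\mathbf W$ are $O(u)$.

Let $V$ be the set of neighbors of a vertex $i$. Then $\mathbf W_{VV}\hat\bT_{Vi}=-\hat\Theta_{ii}\mathbf W_{Vi}$, and $\|\mathbf W_{VV}-\bI\|_\infty=o(1)$ because $du\to0$. Hence, for $j\in V$,
\[
\hat\Theta_{ij}/\hat\Theta_{ii}=-W_{ij}+o(u)=-R_{ij}-\lambda\operatorname{sign}(\hat\Theta_{ij})+o(u).
\]
Multiplying by $\operatorname{sign}(\hat\Theta_{ij})$ shows that $|R_e|\ge\lambda-o(u)\ge(\sqrt2-o(1))u$ for every $e\in E$. The error terms do not depend on $\lambda$.

Since $r<r_0$, we can fix $0<x<\min\{\sqrt r,\sqrt{1+\gamma}\}$ with $\sqrt r-x<\sqrt2$. Apply Lemma~\ref{extreme}(b) to a subset of $F$ of size $\lfloor p^{x^2}\rfloor$. By (\ref{Rexp}), some edge has $|R_e|/u=\sqrt r-x+o_P(1)$. So whp no such $\lambda$ exists.
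\end{proof}

\begin{proof}[Proof of part (b)]
Use $\lfloor p/(2m)\rfloor$ disjoint cycles of length $m$. These are $2$-edge-connected. Suppose that one of the three linkages returns the true components. Then the variables $k$ and $l$ in (\ref{spurious}) remain singletons throughout, so every merge has linkage value at least $|R_{kl}|$. Each linkage is at most the largest similarity between the two merged clusters. By induction, the vertices of every cycle are connected by pairs with $|R_e|\ge(\sqrt2-o(1))u$.

By Lemma~\ref{tail} and (\ref{Rexp}), whp all non-edges inside components have $|R_e|/u\le\sqrt{1+\beta}+o(1)$, and $\sqrt{1+\beta}<\sqrt2$. It therefore suffices to find a cycle with two edges for which $|R_e|/u$ stays below a constant less than $\sqrt2$.

By the condition on $r$, we can fix $0<x<x'<\min\{\sqrt r,\sqrt{(1+\beta)/2}\}$ with $\sqrt r-x<\sqrt2$. By (\ref{Rexp}), any edge with $Y^0_e\in(x,x')$ is of the required kind. Choose $\lfloor m/2\rfloor$ vertex-disjoint edges in each cycle. Their values $Y_e^0$ are independent, and by (\ref{condnormal}) each lies in $(x,x')$ with probability at least $p^{-x'^2}$ for large $p$. Independently across cycles, two of the chosen edges do so with probability at least a constant times $\min\{1,m^2p^{-2x'^2}\}$. The sum of these probabilities over the cycles is at least
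\[
p^{\min\{1-\beta,\;1+\beta-2x'^2\}+o(1)}\to\infty.
\]
So whp some cycle has two such edges, and the clustering is wrong.

Finally, a wrong partition with the correct number of parts must split a true component. It then separates the ends of an edge, which CGL cannot recover.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bagaria, V., Ding, J., Tse, D., Wu, Y. and Xu, J. (2020). Hidden Hamiltonian cycle recovery via linear programming. \emph{Operations Research} 68.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Annals of Statistics} 48.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Annals of Statistics} 46.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association} 106.

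Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. \emph{Journal of the American Statistical Association} 113.

Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research} 13.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electronic Journal of Statistics} 9.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Annals of Statistics} 40.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{Journal of Machine Learning Research} 15.

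Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Annals of Statistics} 41.

Matula, D. W. (1972). $k$-components, clusters, and slicings in graphs. \emph{SIAM Journal on Applied Mathematics} 22.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{Journal of Machine Learning Research} 13.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{Conference on Learning Theory}.

Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. \emph{Annals of Statistics} 47.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} 5.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics} 43.

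Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41.

Tan, K. M., Witten, D. and Shojaie, A. (2013). The cluster graphical lasso for improved estimation of Gaussian graphical models. arXiv:1307.5339.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{IEEE International Symposium on Information Theory}.

Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{Journal of Computational and Graphical Statistics} 20.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94.

\endgroup
\end{document}
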